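# A Sharp Limit on Normal Approximation for Bayesian Mixed Effects Regression with General Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs sampling for a mixed model becomes conjugate when the likelihood of each cluster is replaced by a normal kernel computed from that cluster's data. We determine how many clusters the best such rule can support. The setting is a normal random intercept model with $k$ clusters of common size $n$ and bounded i.i.d. covariates. A rule is called valid if it recovers the posterior of the regression coefficients and the random effect variance in total variation, on prior average over a given parameter box. Suppose that the data locate a latent effect accurately up to magnitude $L_n$ and saturate beyond it on at least one side. We show that valid rules exist if $\limsup(\log k)/L_n^2<\Lambda$, and that none exists, even with randomization, if $\limsup(\log k)/L_n^2>\Lambda$. The constant $\Lambda$ is a complete elliptic integral determined by the range of the variance. The critical $k$ is superpolynomial in $n$ for the logit link, is $n^{2\Lambda+o(1)}$ for the probit link, and is smaller than every power of $n$ for the complementary log-log link.

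**Keywords:** asymptotic approximation, binomial regression, generalized linear mixed models, harmonic measure, lower bound, sufficient reduction.

## 1 Introduction

Posterior computation for generalized linear mixed models (GLMMs) is complicated by the nonstandard full conditionals of the latent effects. For binomial regression with the logit link, Berman, Johnson and Shen (2023) replace each binomial likelihood by a normal kernel centered at the empirical logit. They also observe that the sampler needs only a low-dimensional function of the latent effects, which they call a sufficient reduction. Their Proposition 1 justifies the normal kernel when the number of clusters is fixed. They name general link functions, other GLMMs and much larger numbers of clusters as directions for further work.

The same substitution underlies two-stage meta-analysis and the Max-and-Smooth method (Hrafnkelsson et al., 2021). Bakbergenuly et al. (2016) studied the bias of particular transformations of binomial proportions. Ogden (2017, 2021) gave conditions under which approximate likelihoods, notably Laplace approximations, yield correct inference as the number of clusters grows. Chen et al. (2026) studied normal approximations in nonparametric empirical Bayes. These works concern specified approximations. We know of no published result that optimizes over the normal kernel, or that rules out all choices of it.

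We consider the model

$$
Y_i\mid u_i\overset{\perp}{\sim}P_{n,u_i},\qquad u_i\mid x_i,\theta\overset{\perp}{\sim}N(x_i\beta,s),\qquad i=1,\dots,k, \tag{1}
$$

where $\theta=(\beta,s)$ and $P_{n,u}$ is a discrete distribution. The main example is $\mathrm{Bin}(n,F(u))$ for an inverse link $F$. We allow the center and variance of each kernel to be arbitrary, possibly random, functions of $(x_i,Y_i)$. We prove a lower bound for this entire class and construct a rule that matches it, including the constant in $\log k$.

The answer depends strongly on the link. Suppose, for instance, that the random effect standard deviation lies between 1 and 2. With the logit link, any polynomial number of clusters can be supported. With the probit link, $n^{0.79}$ clusters can be supported but $n^{0.80}$ cannot. With the complementary log-log link, no positive power of $n$ can be supported.

Several of our tools are borrowed. Combining duality with complex analysis to control bias is in the spirit of Polyanskiy et al. (2017). Lemma 6 is a restricted range inequality of the type studied by Mhaskar and Saff (1985). The use of squares as test functions comes from the classical moment problem.

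Section 2 states the results, Section 3 applies them to common links, and Section 4 discusses their scope. The proofs are in the Supplementary Material that follows.

## 2 Method

### 2.1 Normal approximation

The $1\times p$ vectors $x_i$ are i.i.d. and bounded, with first entry one and with $\Sigma=E(x_i'x_i)$ nonsingular. As in Berman et al. (2023), $\beta$ and $\tau=1/s$ have independent proper normal and gamma priors. All limits are taken as $n\to\infty$ and $k=k_n\to\infty$.

A *normal rule* is a Markov kernel, applied independently to each cluster, that turns $(x_i,Y_i)$ into a pair $(a_i,v_i)\in\mathbb R\times(0,\infty]$. The likelihood of cluster $i$ is then replaced by

$$
\exp\{-(u_i-a_i)^2/(2v_i)\}. \tag{2}
$$

Taking $v_i=\infty$ discards the cluster. The rule of Berman et al. (2023) is $a_i=\operatorname{logit}(Y_i/n)$ and $1/v_i=Y_i(n-Y_i)/n$, completed by any convention for $Y_i\in\{0,n\}$. Continuity corrections, bias corrections of any order, and filtering on small observed counts also give normal rules.

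Let $\Pi$ be the exact posterior of $\theta$, and let $\tilde\Pi$ be the posterior obtained from (2). Fix a *box* $\Theta_0=\mathcal B\times[s_1,s_2]$, where $\mathcal B$ is a closed ball of positive radius and $0<s_1<s_2<\infty$. A sequence of rules is *valid on $\Theta_0$* if

$$
E\big[\,1\{\theta\in\Theta_0\}\,\|\tilde\Pi-\Pi\|_{TV}\big]\to0,
$$

where $\theta$ is drawn from the prior and the data from (1). The rules may be tailored to $n$, $k$, the prior and the box.

We assume that there is a sequence $L=L_n\to\infty$ with the following properties.

**(A1)** There is a statistic $\hat u=\hat u_n(Y)$ with $|\hat u|\le L$ such that, for all $\delta,j>0$,
$$\sup_{|u|\le(1-\delta)L}E_u|\hat u-u|=O(L^{-j}).$$

**(A2)** Possibly after reversing the sign of $u$, there is an outcome $y_*=y_{*,n}$ such that, for all $\delta,j>0$,
$$\sup_{u\ge(1+\delta)L}u^jP_{n,u}(Y\ne y_*)\to0.$$

Define

$$
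\Lambda=\int_0^{\pi/2}\frac{d\phi}{\sqrt{s_2^2-s_1^2\sin^2\phi}}. \tag{3}
$$

The following lower bound is proved in Section S2.

**Proposition 1.** *Suppose that (A1) and (A2) hold and that $\limsup(\log k)/L^2>\Lambda$. Then no sequence of normal rules is valid on $\Theta_0$.*

The failure is not caused by a lack of information in the data. The exact posterior contracts at rate $k^{-1/2}$ however fast $k$ grows (Lemma 1).

### 2.2 Normal approximation with sufficient reduction

The bound is attained by rules that give every cluster the same variance. Let $e_i$ be independent uniform random signs. For functions $c_1,c_2$ with $|c_1|,|c_2|\le L^{-3}$, put

$$
A=\hat u+c_1,\quad B=\hat u^2+c_2,\quad v_i=v=1/L,\quad a_i=A(Y_i)+e_i\sqrt{v+B(Y_i)-A(Y_i)^2}. \tag{4}
$$

The square root is real for large $n$, because $|B-A^2|\le4L^{-2}$. The next result is proved in Section S3.

**Proposition 2.** *Suppose that (A1) holds and that $\limsup(\log k)/L^2<\Lambda$. Then $c_1,c_2$ can be chosen so that the rules (4) are valid on $\Theta_0$.*

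These rules also simplify the sufficient reduction of Berman et al. (2023). With $X$ the design matrix, that reduction is

$$
T_1(u)=(X'X)^{-1}X'u,\qquad T_2(u)=\|u-XT_1(u)\|^2 .
$$

Under (4), the full conditional of $u$ is $N_k(d(a/v+\tau X\beta),dI_k)$, where $d=(1/v+\tau)^{-1}$. Hence $T_1(u)$ and $T_2(u)$ are conditionally independent, with

$$
T_1(u)\sim N_p\big(d\{T_1(a)/v+\tau\beta\},\,d(X'X)^{-1}\big),\qquad T_2(u)/d\sim\chi^2_{k-p}\big(d\,T_2(a)/v^2\big).
$$

No second normal approximation is needed. After one pass through the data, a Gibbs iteration requires only a fixed number of normal, gamma and noncentral chi-squared draws.

## 3 Link functions

Table 1 gives the critical number of clusters for four models. Each entry is sharp up to a factor $1+o(1)$ in $\log k$.

| Model | $L$ | Critical $k$ |
|---|---|---|
| Binomial, logit | $\log n$ | $\exp\{\Lambda(\log n)^2\}$ |
| Binomial, probit | $\sqrt{2\log n}$ | $n^{2\Lambda}$ |
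| Binomial, complementary log-log | $\log\log n$ | $\exp\{\Lambda(\log\log n)^2\}$ |
| Poisson with mean $ne^u$ | $\log n$ | $\exp\{\Lambda(\log n)^2\}$ |

Table 1: The number of clusters supported by the best normal rule.

To check (A1) for the binomial models, let $\hat u$ be $F^{-1}(Y/n)$ clipped to $[-L,L]$. For $\ell\le1$ and $|u|\le(1-\delta)L$, Chebyshev's inequality gives

$$
P_u(|\hat u-u|>\ell)\le\frac1{n\ell^2}\cdot\frac{F(u)\{1-F(u)\}}{\min_{|w-u|\le1}F'(w)^2}.
$$

For the three links the last ratio is $O(e^{|u|})$, $O(e^{u^2/2+2|u|})$ and $n^{o(1)}$, respectively. The bound is therefore $O(n^{-c}\ell^{-2})$ for some $c>0$, and taking $\ell=n^{-c/3}$ proves (A1). Assumption (A2) holds with $y_*=n$, since $P_u(Y\ne n)\le n\{1-F(u)\}$.

For the Poisson model, clip $\log(Y/n)$. The Chebyshev bound becomes $4e^{-u}/(n\ell^2)$. Assumption (A2) holds with the sign reversed and $y_*=0$, since $P_u(Y\neq0)\le ne^u$.

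The example in the Introduction has $[s_1,s_2]=[1,4]$, for which $2\Lambda\approx0.798$. For the complementary log-log link and $k\ge n^\varepsilon$, no rule is valid on any box, however small.

One might expect failure as soon as the fraction of saturated clusters, about $e^{-L^2/(2s_2)}$, exceeds the posterior scale $k^{-1/2}$. That would give the constant $1/s_2$. In fact $\Lambda>\pi/(2s_2)$, and $\Lambda$ tends to $\pi/(2s_2)$ as $s_1\to0$. The uniformly small corrections in (4) compensate for saturated clusters well past the expected point.

## 4 Discussion

The normal approximation of Berman et al. (2023) can be modified to handle very large $k$ for the logit link. For the probit and complementary log-log links, there are much lower limits that no clusterwise correction removes.

Proposition 1 does not cover kernels that depend on $\theta$ or on other clusters, as in Laplace approximation and expectation propagation. Nor does it cover chains altered by a Metropolis correction or by a further approximation of $(T_1,T_2)$. Proposition 2 concerns the posterior of $\theta$, not that of the individual $u_i$. Its corrections solve a linear feasibility problem and are not given in closed form. Both results are asymptotic, and the boundary case $\limsup(\log k)/L^2=\Lambda$ is left open.

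## Supplementary Material

Constants $C$ do not depend on $n$ and may change from line to line.

### S1 Preliminaries

By (A1) and the normal tail bound, for every $j\ge1$,

$$
E_\theta|\hat u-u|^j\to0\quad\text{locally uniformly in }\theta. \tag{5}
$$

**Lemma 1.** *Assume (A1). Draw $\theta$ from the prior, the data from (1), and $\theta^*$ from $\Pi$. Then $\theta^*-\theta=O_p(k^{-1/2})$.*

*Proof.* Let $M_n(\theta)=E_\theta(x'\hat u,\hat u^2)$ and $M(\theta)=(\Sigma\beta,\beta'\Sigma\beta+s)$. Derivatives in $\theta$ act only on the normal density of $u$. So (5) and the Cauchy–Schwarz inequality give $M_n\to M$ locally in $C^1$. Since $M$ has a smooth inverse, on each compact convex set we eventually have $|\theta-\theta^*|\le C|M_n(\theta)-M_n(\theta^*)|$.

The sample mean of $(x_i'\hat u_i,\hat u_i^2)$ is $M_n(\theta)+O_p(k^{-1/2})$. The same holds with $\theta^*$, which has the same joint law with the data. Both $\theta$ and $\theta^*$ are tight, and the claim follows. ∎

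Let $H=\{\operatorname{Re}\zeta>0\}$ and $I=[1/s_2,1/s_1]$. Define

$$
\omega(\zeta)=\frac1\Lambda\operatorname{Re}\int_0^\zeta\{(1-s_1^2w^2)(1-s_2^2w^2)\}^{-1/2}\,dw .
$$

The integrand is analytic on $H\setminus I$, real on the imaginary axis, imaginary on both sides of $I$, and $O(|w|^{-2})$ at infinity. Its integral over $[0,1/s_2]$ is $\Lambda$. Thus $\omega$ is single-valued, bounded and harmonic on $H\setminus I$, with continuous boundary values 0 on the imaginary axis and 1 on $I$. It is the harmonic measure of $I$.

The integrand equals 1 at the origin. Its modulus is at most $(1-s_2^2x^2)^{-1}$ when $0\le\operatorname{Re}w\le x<1/s_2$. Integrating horizontally, for every $\delta>0$ there is $x_0>0$ such that, for $0<x\le x_0$,

$$
\omega(x+iy)\le(1+\delta)x/\Lambda\quad(y\in\mathbb R),\qquad \omega(x+iy)\ge(1-\delta)x/\Lambda\quad(|y|\le x_0). \tag{6}
$$

We use two standard facts. The first is the two-constants theorem (Ransford, 1995). If a bounded analytic function has modulus at most $M_1$ on a boundary set of harmonic measure $\varpi$, and at most $M_0$ on the rest of the boundary, then its modulus is at most $M_0^{1-\varpi}M_1^\varpi$. The second is the Hahn–Banach formula for a nonempty convex subset $\mathcal C$ of a real normed space:

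$$
\operatorname{dist}(\varphi,\mathcal C)=\sup_{\|\gamma\|\le1}\Big\{\gamma(\varphi)-\sup_{g\in\mathcal C}\gamma(g)\Big\}, \tag{7}
$$

where $\gamma$ ranges over continuous linear functionals.

### S2 Proof of Proposition 1

Write $t=1/v$ and $b=a/v$, and put

$$
\alpha=\frac{b}{1+t},\qquad \xi=\frac{b-t\mu}{1+st},\qquad w=\frac t{1+st}.
$$

Integrate (2) against $N(\mu,s)$ and take logarithms. The result has derivative $\xi$ in $\mu$ and derivative $(\xi^2-w)/2$ in $s$. Moreover, $\partial_\mu\xi=-w$, $\partial_s\xi=-\xi w$ and $\partial_sw=-w^2$.

We first show that validity makes both scores nearly unbiased. We then show that a rule with nearly unbiased scores must discard almost all information.

#### S2.1 Validity forces small bias

**Lemma 2.** *Assume (A1), and suppose that the rules are valid on $\Theta_0$. Let $m=(1/2-\varepsilon)\log k$ with $0<\varepsilon<1/6$, and let $\Delta=ke^{-m}$. Modify the rules by setting $(b,t)=(0,0)$ whenever $\alpha^2>\Delta$. Then, along a subsequence and for almost every $\theta\in\Theta_0$, the probability that any cluster is modified tends to zero, and the modified rules satisfy*

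$$
E_\theta\,\xi=o(e^{-m}),\qquad E_\theta(\xi^2-w)=o(e^{-m}),\qquad\text{where }\mu=x\beta .
$$

*Proof.* Let $r=k^{-1/2}\log k$, and let $U$ be the open ball of radius $r$ about $\theta$. By Lemma 1 and validity, along a subsequence $P_\theta\{\tilde\Pi(U)>1/2\}\to1$ for almost every $\theta\in\Theta_0$. Fix such a $\theta$.

Let $V=\sum\xi_i^2$, and let $\Gamma$ be the gradient of the log density of $\tilde\Pi$, both evaluated at $\theta$. For $\theta^*$ near $\theta$ we have $1+\xi_i(\theta^*)^2\le C\{1+\xi_i(\theta)^2\}$. Hence the Hessian of the log density is bounded by $C(k+V)$ within distance $3r$ of $\theta$.

If $|\Gamma|>3C(k+V)r$, translating $U$ by $2r\Gamma/|\Gamma|$ gives a disjoint ball of larger mass. Therefore $\tilde\Pi(U)>1/2$ implies $|\Gamma|\le3C(k+V)r$. The $s$-coordinate of $\Gamma$ is $(V-\sum w_i)/2+O(1)$, and $w_i\le1/s$, so this forces $V=O(k)$. The $\beta_1$- and $s$-coordinates now show that $\sum\xi_i$ and $\sum(\xi_i^2-w_i)$ are $O_p(kr)=o_p(\Delta)$.

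We apply the degenerate convergence criterion (Gnedenko and Kolmogorov, 1954). For a triangular array with i.i.d. entries in each row, $\sum_{i\le k}Z_i=o_p(\Delta)$ implies that $kP(|Z|>c\Delta)\to0$ for all $c>0$, and that $kE[Z;|Z|\le\Delta]=o(\Delta)$. Take $Z=\xi$ or $Z=\xi^2-w$.

Since $|\alpha|/C-C\le|\xi|\le C(1+|\alpha|)$, the event $\alpha^2>\Delta$ implies $\xi^2-w>c\Delta$ for some $c>0$ and all large $n$. Thus $kP(\alpha^2>\Delta)\to0$. On the complementary event, $|Z|\le C\Delta$. So $E[Z;\alpha^2\le\Delta]$ differs from $E[Z;|Z|\le\Delta]$ by at most

$$
\Delta P(\alpha^2>\Delta)+C\Delta P(|Z|>\Delta)=o(\Delta/k).
$$

As $\Delta/k=e^{-m}$, the lemma follows. ∎

#### S2.2 Two analytic lemmas

In this subsection and the next, $m=m_n\to\infty$.

**Lemma 3.** *Let $G_n$ be analytic on $\mathbb C\times H$, and $O(e^{2m})$ uniformly on each compact set. Suppose that $G_n(\mu/s,1/s)=O(e^{-m})$ for almost every $(\mu,s)\in\mathcal M\times[s_1,s_2]$, where $\mathcal M$ is a nondegenerate compact interval. Then*

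$$
\sup_{|\eta|\le1,\ \tau\in I}\big(|G_n(\eta,\tau)|+|\partial_\tau G_n(\eta,\tau)|\big)\le e^{-(1-o(1))m}.
$$

*Proof.* We begin with one variable. Let $g_n$ be analytic on $D=\mathbb C$ or $D=H$, locally uniformly $O(e^{2m})$, and $O(e^{-m})$ at almost every point of a nondegenerate compact real interval $I_0\subset D$. The function $V_n=m^{-1}\log|g_n|$ is subharmonic.

For a disc $D_0$ with $I_0\subset D_0$ and $\bar D_0\subset D$, bound $V_n$ by its Poisson integral on $D_0\setminus I_0$. Harmonic measure on $I_0$ is absolutely continuous. Apply Fatou's lemma and let $D_0$ increase to $D$. This gives $\limsup V_n\le2-3\varpi$ off $I_0$, where $\varpi$ is the harmonic measure of $I_0$ in $D$.

The function $\varpi$ is continuous, equals 1 on $I_0$, and is identically 1 if $D=\mathbb C$. The sub-mean inequality on small discs and Fatou's lemma then give

$$
\limsup V_n(\zeta_n)\le2-3\varpi(\zeta)\quad\text{whenever }\zeta_n\to\zeta\in D.
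$$

Now take complex sequences $\eta_n\to\eta$ and $\tau_n\to\tau\in I$. The case $D=\mathbb C$ gives $\limsup m^{-1}\log|G_n(\eta_n,\tau')|\le-1$ for almost every $\tau'\in I$. This is all that the one-variable argument uses on $I_0$. So the case $D=H$, applied to $G_n(\eta_n,\cdot)$, gives the same bound at $(\eta_n,\tau_n)$.

By compactness, the bound is uniform over $|\eta|\le1$ and $\operatorname{dist}(\tau,I)\le1/m$. Cauchy's estimate handles the derivative. ∎

**Lemma 4.** *Let $J=cm$ with $0<c<1/\Lambda$. Let $\varphi$ be the $N(J,m)$ density, and let $S(z)=\int_z^\infty\varphi$. There are $\delta>0$ and real functions $f(z)=\int_{I/2}e^{-\tau z}\lambda(d\tau)$ such that the signed measure $\lambda$ has total variation at most $Ce^{(1-\delta)m/2}$, and*

$$
|f(z)-S(z)|+|f'(z)+\varphi(z)|\le Ce^{-\delta(m+z)}\qquad(z\ge0).
$$

*Proof.* Choose $\delta$ with $c<(1-\delta)^2/\Lambda$, and let $M=e^{(1-\delta)m/2}$. Let $\gamma$ be a signed measure on $[0,\infty)$ of total variation at most one. Write $\hat\gamma$ for its Laplace transform, and put $\kappa_0=\sup_{I/2}|\hat\gamma|$. By the two-constants theorem,

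$$
|\hat\gamma(\zeta)|\le\kappa_0^{\omega(2\zeta)}\le(1+M\kappa_0)M^{-\omega(2\zeta)} .
$$

With $\zeta=x+iy$ and any $x>0$, Fourier inversion gives

$$
\int\varphi\,d\gamma=\frac1{2\pi}\int e^{\zeta J+m\zeta^2/2}\hat\gamma(\zeta)\,dy .
$$

Fix a small $y_0>0$. For small $x$, (6) shows that the range $|y|\le y_0$ contributes at most

$$
C(1+M\kappa_0)\exp\big[mx\{c+x/2-(1-\delta)^2/\Lambda\}\big].
$$

Since $|\hat\gamma|\le1$, the remaining range contributes at most $C\exp\{m(cx+x^2/2-y_0^2/2)\}$. Both exponents are negative for small $x$. Hence $|\int\varphi\,d\gamma|\le(1+M\kappa_0)e^{-\delta'm}$ for some $\delta'>0$ and all large $m$.

By (7) in $C_0[0,\infty)$, there is $g(z)=\int_{I/2}e^{-\tau z}\lambda_0(d\tau)$ with $\|\lambda_0\|\le M$ and $\|g-\varphi\|_\infty\le2e^{-\delta'm}$. For $z$ beyond a large multiple of $m$, both $|g|$ and $\varphi$ are at most $e^{-z/C}$. Take $f(z)=\int_z^\infty g$ and decrease $\delta$. ∎

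#### S2.3 Small bias forces an uninformative rule

The next lemma is the main step. Its proof shows that the function $\Omega$ in (8) is approximately concave in $u$ and nearly zero where the data saturate. Being nonnegative, it must then be nearly zero at the origin too.

**Lemma 5.** *For each $n$, let $Q_u$ be a Markov kernel from $u\in\mathbb R$ to $(b,t)\in\mathbb R\times[0,\infty)$, under which $|\alpha|\le e^m$. Assume the following.*

*(i) There are probability measures $Q_+$ and a constant $0<c_0<\sqrt{2/\Lambda}$ such that $Q_u\ge(1-\epsilon_n)Q_+$ for all $u\ge c_0\sqrt m$, where $\epsilon_n=O(m^{-j})$ for every $j$.*

*(ii) When $u\sim N(\mu,s)$, both $E\xi$ and $E(\xi^2-w)$ are $O(e^{-m})$ for almost every $(\mu,s)\in\mathcal M\times[s_1,s_2]$, where $\mathcal M$ is a nondegenerate compact interval.*

*Then $t\to0$ in probability when $u$ has any fixed normal distribution.*

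*Proof.* Choose $c_0<c'<c''$ and $c$ with $(c'')^2/2<c<1/\Lambda$. Put $R_1=c'\sqrt m$, $R_2=c''\sqrt m$ and $J=cm$. Take $f$ from Lemma 4. Let $\kappa$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$. It is analytic, hence positive almost everywhere. We write $E_u$ and $E_+$ for expectations under $Q_u$ and $Q_+$.

*Step 1: two linear functionals.* Let $\rho=z-u^2/2$. On the region $\rho>0$ define

$$
A_l(u,z)=E_u[b^le^{-t\rho}]\quad(l=1,2),\qquad \Omega(u,z)=E_u[1-e^{-t\rho}]\in[0,1]. \tag{8}
$$

All double integrals are over this region, with respect to $du\,dz$. Set

$$
\mathcal L_1(\Psi)=\iint(\Psi A_1-\Psi_u\Omega),\qquad 
\mathcal L_2(\Psi)=\iint\{\rho\Psi A_2+2\rho\Psi_uA_1-(\rho\Psi_{uu}+\Psi)\Omega\}.
$$

Because $\rho_{uu}=-1$, we have the algebraic identity

$$
\mathcal L_2(\Psi)-2\mathcal L_1(\rho\Psi_u)=\iint\{\rho\Psi A_2+(\rho\Psi)_{uu}\Omega\}. \tag{9}
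$$

Integrating over $\rho$ first gives $\mathcal L_l(e^{\eta u-\tau z})=\int e^{\eta u-\tau u^2/2}E_u[g_l]\,du$, where

$$
g_1=\frac{b+\eta}{\tau+t}-\frac\eta\tau,\qquad g_2=\frac{(b+\eta)^2}{(\tau+t)^2}+\frac1{\tau+t}-\frac{\eta^2}{\tau^2}-\frac1\tau .
$$

These transforms are analytic on $\mathbb C\times H$ and locally uniformly $O(e^{2m})$. At $(\eta,\tau)=(\mu/s,1/s)$ we have $g_1=s\xi$ and $g_2=2\mu s\xi+s^2(\xi^2-w)$. By (ii), Lemma 3 applies to both transforms.

Call $\Psi$ *admissible* if it is a sum of boundedly many terms $h(u)q(z)$ or $h(u)zq(z)$, where

- $q$ is one of $f^2$, $ff'$ and $(f')^2$;
- either $h=1$, or $h$ is a Schwartz function with Fourier transform supported in $[-1,1]$ and $\|h\|_1\le m^C$.

Each such $q$ is a signed mixture of $e^{-\tau z}$ over $\tau\in I$, with total variation at most $Ce^{(1-\delta)m}$. Each such $h$ is a complex mixture of $e^{\eta u}$ over $\eta\in i[-1,1]$, with total variation at most $m^C$. Multiplication by $z$ corresponds to $-\partial_\tau$. Lemma 3 therefore gives

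$$
\mathcal L_1(\Psi)\to0,\qquad\mathcal L_2(\Psi)\to0\qquad\text{for admissible }\Psi. \tag{10}
$$

*Step 2: moment bounds.* From now on let $q=f^2+(f')^2$. On $z\ge0$ we have $q\le C$ and $\int q\le Cm$. Applying (10) to $\mathcal L_2(q)$ gives

$$
\iint\rho\,qA_2\le\iint q+o(1)\le Cm^{3/2}. \tag{11}
$$

Restrict the left side to $R_1\le u\le R_1+1$ and $\rho\le1$. There $q\ge1/2$ and $Q_u\ge Q_+/2$ for large $n$. Since $\int_0^1\rho e^{-t\rho}d\rho\ge\{2e(1+t)^2\}^{-1}$, we obtain

$$
E_+\alpha^2\le Cm^{3/2}. \tag{12}
$$

*Step 3: saturated clusters are nearly discarded.* Let $\mathcal D=\partial_u+u\partial_z$, which is differentiation in $u$ at fixed $\rho$. Put $\Psi^0=\kappa(u-R_1)f(z)^2$. The function $\mathcal D\Psi^0$ is admissible, and $\partial_u\mathcal D=\mathcal D\partial_u+\partial_z$. Applying (10) to $\mathcal L_1(\mathcal D\Psi^0)$ yields

$$
\iint\Psi^0_z\,\Omega=\iint\{(\mathcal D\Psi^0)A_1-(\mathcal D\Psi^0_u)\Omega\}+o(1). \tag{13}
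$$

Define $A_1^+$ and $\Omega^+$ as in (8), with $Q_+$ in place of $Q_u$. They depend on $\rho$ alone. Integrating in $u$ at fixed $\rho$ shows that the integral on the right of (13) vanishes when they replace $A_1$ and $\Omega$. We now bound the error of this replacement.

Write $Q_u=\{1-\epsilon(u)\}Q_++Q_u^*$, where $\epsilon(u)=\epsilon_n$ for $u\ge c_0\sqrt m$ and $\epsilon(u)=1$ otherwise. Then $0\le Q_u^*\le Q_u$, and $Q_u^*$ has mass $\epsilon(u)$. For fixed $u$ and $(b,t)$,

$$
\int q|b|e^{-t\rho}d\rho\le Cm|\alpha|,\qquad 
\int q|b|e^{-t\rho}d\rho\le C+C\Big(m\int q\rho b^2e^{-t\rho}d\rho\Big)^{1/2}.
$$

The first bound follows from $\int qe^{-t\rho}d\rho\le C\min(m,1/t)$. For the second, split the integral at $\rho_*=e^{-m}/(1+t)$. Below $\rho_*$ use $|\alpha|\le e^m$. Above it use the Cauchy–Schwarz inequality and $\int_{\rho_*}^\infty qe^{-t\rho}\rho^{-1}d\rho\le Cm$.

Use the first bound and (12) for $Q_+$, and the second bound for $Q_u^*$. This gives

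$$
\int q\,(|A_1-A_1^+|+|\Omega-\Omega^+|)\,d\rho\le Cm^2\epsilon(u)+C\Big\{m\,\epsilon(u)\int q\rho A_2\,d\rho\Big\}^{1/2}.
$$

Also $|\mathcal D\Psi^0|+|\mathcal D\Psi_u^0|\le CW(u)q(z)$, where

$$
W(u)=(1+|u|)\,(\kappa+|\kappa'|+|\kappa''|)(u-R_1).
$$

By (11), the replacement error is at most $Cm^2\{\int W\epsilon+(\int W^2\epsilon)^{1/2}\}$. This tends to zero by (i) and the rapid decay of $\kappa$.

Hence $\iint\kappa(u-R_1)\{-(f^2)'\}\Omega\to0$. Up to an exponentially small error, $-(f^2)'$ equals $2S\varphi$, which is a probability density concentrated at $z=J+O(\sqrt m)$. For such $z$ and $|u-R_1|\le1$ we have $\rho\ge m/C$, so $\Omega\ge E_+(1-e^{-tm/C})/2$. It follows that $mt\to0$ in $Q_+$-probability.

Let $\chi=\sqrt{4\pi m}\,(f')^2$. This function is nonnegative, and it equals the $N(J,m/2)$ density up to an exponentially small error. Since $\Omega\le E_+\min(1,tz)+\epsilon(u)$, we conclude that

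$$
\iint\kappa(u-R_1)\chi(z)\,\Omega\to0. \tag{14}
$$

*Step 4: concavity.* Let $g$ be the tent function that equals $y$ on $[0,R_1]$, decreases linearly to zero at $R_2$, and vanishes elsewhere. Then

$$
g''=\delta_0-(1+\gamma)\delta_{R_1}+\gamma\delta_{R_2},\qquad\gamma=c'/(c''-c').
$$

Put $h_0(y)=g(y)/(J-y^2/2)$, $h=h_0*\kappa$ and $\Psi=h(u)\chi(z)\ge0$. Both $\Psi$ and $\rho\Psi_u$ are admissible. As $A_2\ge0$, (9) and (10) give

$$
\iint\chi\,(\rho h)_{uu}\,\Omega\le o(1). \tag{15}
$$

Write $\kappa_j(y)=y^j\kappa(y)$. Inside the convolution, use

$$
z-u^2/2=(J-y^2/2)+(z-J)-y(u-y)-(u-y)^2/2.
$$

This gives

$$
\rho h=g*\kappa+(z-J)\,h_0*\kappa-(yh_0)*\kappa_1-\tfrac12h_0*\kappa_2 .
$$

On $[0,R_2]$, the $j$th derivative of $(J-y^2/2)^{-1}$ is $O(m^{-1-j/2})$. So the measures $h_0''$ and $(yh_0)''$ have total variation $O(m^{-1})$ and $O(m^{-1/2})$, respectively. We also have $0\le\Omega\le1$ and $\int|z-J|\chi\,dz=O(\sqrt m)$. The last three terms therefore contribute $O(m^{-1/2})$ to (15), and

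$$
\iint\chi(z)\{\kappa(u)-(1+\gamma)\kappa(u-R_1)+\gamma\kappa(u-R_2)\}\,\Omega\le o(1).
$$

The third term is nonnegative, and the second tends to zero by (14). Thus $\iint\chi(z)\kappa(u)\Omega\to0$. Since $\kappa>0$ almost everywhere, $E_u(1-e^{-tJ/2})\to0$ in Lebesgue measure on every bounded interval. This proves the lemma. ∎

#### S2.4 Completion of the proof

Suppose that the rules are valid. Reverse signs if (A2) requires it. Pass to a subsequence and choose $\varepsilon$ in Lemma 2 so that $\limsup L^2/m<2/\Lambda$. Then choose $c_0<\sqrt{2/\Lambda}$ with $\limsup L/\sqrt m<c_0$. We work with the modified rules, along the further subsequence given by Lemma 2.

By Fubini's theorem, for almost every slope vector $(\beta_2,\dots,\beta_p)$ in the projection of $\mathcal B$, Lemma 2 applies to almost every $(\beta_1,s)$ in a rectangle $\mathcal M\times[s_1,s_2]$. Fix such a slope vector, and let $o_x=x\beta-\beta_1$, which is bounded.

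Replace $u$ by $u-o_x$ and $b$ by $b-to_x$. This leaves $\xi$ and $w$ unchanged, and the new latent effect is $N(\beta_1,s)$ independently of $x$. Also $|\alpha|\le\sqrt\Delta+C\le e^m$ for large $n$, because $\varepsilon<1/6$.

Let $Q_u$ be the law of the new $(b,t)$ given the new latent effect, averaged over $x$. Let $Q_+$ be the corresponding law when $Y$ is set to $y_*$. Condition (i) of Lemma 5 follows from (A2), and condition (ii) follows from Lemma 2. Consequently, for almost every $\theta\in\Theta_0$,

$$
k^{-1}\textstyle\sum_i\min(t_i,1)\to0\quad\text{in }P_\theta\text{-probability}.
$$

By Lemma 2, the same holds for the unmodified rules.

Under $\tilde\Pi$, the conditional law of $\beta_1$ given the other parameters is normal, with precision $\sum w_i+O(1)$. Uniformly over variances at least $s_1/2$, this precision is $o_p(k)$. So for each fixed $M$, the $\tilde\Pi$-mass within distance $M/\sqrt k$ of $\theta$ tends to zero in probability. Validity gives the same conclusion for $\Pi$ on the event $\theta\in\Theta_0$. This event has positive probability, which contradicts Lemma 1. ∎

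### S3 Proof of Proposition 2

Choose $M$ so that $|x\beta|\le M$ for all $\beta\in\mathcal B$, and let $\mathcal K=[-M,M]\times[s_1,s_2]$. Write $\phi_{\mu,s}$ for the $N(\mu,s)$ density. For a signed measure $\lambda$ on $\mathcal K$ of total variation at most one, put

$$
f(u)=\int\phi_{\mu,s}(u)\,d\lambda,\qquad N=\sup_{u\in\mathbb R}|f(u)|.
$$

Uniformly in $\lambda$,

$$
|f(u)|\le Ce^{-u^2/(4s_2)}\qquad(u\in\mathbb R). \tag{16}
$$

**Lemma 6.** *Fix $\delta,j>0$, and let $R=\{2(1+\delta)m/\Lambda\}^{1/2}$. For large $m$, uniformly over all $\lambda$ with $N\ge e^{-m}$,*

$$
\|f'\|_\infty\le CmN,\qquad \sup_{|u|\ge R}|f(u)|+\int_{|u|\ge R}(1+u^2)|f(u)|\,du\le Nm^{-j}.
$$

*Proof.* The function $f$ is entire and bounded by $C$ on $|\operatorname{Im}u|\le1$. The three-lines theorem gives $|f|\le CN$ on $|\operatorname{Im}u|\le1/m$. Cauchy's estimate then gives the first claim.

With $z=u^2/2$, define $f_0(z)=f(u)+f(-u)$ and $f_1(z)=u\{f(u)-f(-u)\}$. Expanding $\cosh(\mu u/s)$ and $u\sinh(\mu u/s)$ shows that each $f_l$ has the form

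$$
\int e^{-z/s}\sum_{r\ge0}d_r(\mu,s)z^r\,d\lambda,\qquad|d_r|\le C^{r+1}/(r!)^2 .
$$

Hence, for $\operatorname{Re}\zeta<1/s_2$,

$$
F_l(\zeta)=\int_0^\infty e^{\zeta z}f_l(z)\,dz=\int\sum_{r\ge0}\frac{d_r\,r!}{(1/s-\zeta)^{r+1}}\,d\lambda .
$$

The right side is analytic on $\mathbb C\setminus I$ and uniformly bounded outside any neighborhood of $I$. On the imaginary axis, (16) gives $|F_l|\le\|f_l\|_1\le Cm^2N$.

Choose $\delta'>0$ with $(1+\delta')^2<1+\delta$. Apply the two-constants theorem on $\{\zeta\in H:\omega(\zeta)<1/(1+\delta')\}$, and then use $N\ge e^{-m}$ and (6). For a small fixed $x>0$ and all real $y$,

$$
|F_l(x+iy)|\le Cm^2N\exp\{(1+\delta')^2mx/\Lambda\}.
$$

Average $f_l$ against the triangular probability density of half-width $\ell\le1$ centered at a point $z\ge R^2/2$. By Fourier inversion on the line $\operatorname{Re}\zeta=x$, the average has modulus at most

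$$
C\ell^{-1}m^2N\exp\big[x\{(1+\delta')^2m/\Lambda-z\}\big]\le\ell^{-1}Ne^{-m/C}.
$$

By the derivative bound, the average differs from $f_l(z)$ by at most $C\ell mN$. Taking $\ell$ to be a large negative power of $m$ bounds $\sup_{|u|\ge R}|f|/N$ by any prescribed negative power of $m$. The integral bound follows by using this estimate for $|u|\le C\sqrt m$ and (16) beyond. ∎

*Choice of the corrections.* Take $m=cL^2$, where $\limsup(\log k)/(2L^2)<c<\Lambda/2$. Choose $\delta$ so that the radius in Lemma 6 satisfies $R\le(1-\delta)L$. We claim that for $l=1,2$ there are functions $c_l$ with $|c_l|\le L^{-3}$ and

$$
\sup_{(\mu,s)\in\mathcal K}\big|E_{\mu,s}\{\hat u^l+c_l(Y)-u^l\}\big|\le CL^3e^{-m}=o(k^{-1/2}). \tag{17}
$$

Let $r_l(u)=u^l-E_u\hat u^l$. By (7) in $C(\mathcal K)$, it suffices to show, for every $\lambda$ as above, that

$$
\int r_lf\,du-L^{-3}\sup_{|\psi|\le1}\int E_u[\psi(Y)]f(u)\,du\le CL^3e^{-m}. \tag{18}
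$$

The supremum is nonnegative, and $|r_l(u)|\le C(L^2+u^2)$. If $N<e^{-m}$, then (16) bounds the first integral by $CL^3e^{-m}$, and (18) holds.

Suppose instead that $N\ge e^{-m}$. Using (A1) for $|u|\le R$ and Lemma 6 elsewhere, we have $|\int r_lf|\le NL^{-10}$ for large $n$.

Choose $u_*$ with $|f(u_*)|=N$. By Lemma 6, $f$ has constant sign and modulus at least $N/2$ within distance $L^{-3}$ of $u_*$. Let

$$
g(u)=\operatorname{sign}\{f(u_*)\}\,(1-L^3|u-u_*|)_+,\qquad\psi=g(\hat u).
$$

Then $\int gf\ge NL^{-3}/2$. Moreover, $|E_u\psi-g(u)|\le\min(1,L^3E_u|\hat u-u|)$. Another use of (A1) and Lemma 6 gives $\int E_u[\psi]f\ge NL^{-3}/4$. The left side of (18) is therefore at most $N(L^{-10}-L^{-6}/4)<0$. This proves (17).

*Comparison of the posteriors.* Use these corrections in (4), and fix $\theta\in\Theta_0$. By construction,

$$
E(a_i\mid Y_i)=A(Y_i),\qquad E(a_i^2-v\mid Y_i)=B(Y_i),\qquad|a_i-\hat u_i|\le CL^{-1/2}.
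$$

The i.i.d. variables $x_i'(a_i-u_i)$ and $a_i^2-v-u_i^2$ have means $o(k^{-1/2})$ by (17), and variances $o(1)$ by (5). Therefore

$$
T_1(a)-T_1(u)=o_p(k^{-1/2}),\qquad T_2(a)/k-v-T_2(u)/k=o_p(k^{-1/2}). \tag{19}
$$

The likelihood defining $\tilde\Pi$ is that of a normal linear model with response $a$ and error variance equal to the random effect variance plus $v$. Once normalized, it is a normal-inverse-gamma density. The prior density is bounded, and it is continuous and positive at $\theta$. By Scheffé's lemma, $\tilde\Pi$ is within $o_p(1)$ in total variation of

$$
N_p\big(T_1(a),s\Sigma^{-1}/k\big)\otimes N\big(T_2(a)/k-v,\,2s^2/k\big).
$$

Let $\Pi_u$ be the posterior of $\theta$ given $X$ and the true latent effects. The same approximation holds for $\Pi_u$, with $(a,v)$ replaced by $(u,0)$. By (19), $Z=\|\tilde\Pi-\Pi_u\|_{TV}\to0$ in $P_\theta$-probability for each $\theta\in\Theta_0$.

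Finally, let $\mathcal F$ be generated by the covariates, responses and signs. Under the joint law, $\Pi=E(\Pi_u\mid\mathcal F)$, and $\tilde\Pi$ is $\mathcal F$-measurable. Convexity gives $\|\tilde\Pi-\Pi\|_{TV}\le E(Z\mid\mathcal F)$. With $\theta^*$ drawn from $\Pi$,

$$
E\big[1\{\theta\in\Theta_0\}\|\tilde\Pi-\Pi\|_{TV}\big]\le E[\Pi(\Theta_0)Z]\le E[1\{\theta\in\Theta_0\}Z]+P(\theta\notin\Theta_0,\ \theta^*\in\Theta_0).
$$

The first term tends to zero by bounded convergence. The second tends to zero by Lemma 1, because $\Theta_0$ is closed. ∎
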